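# SIMULTANEOUS SPARSE APPROXIMATION WITH AN ARBITRARY ROW NORM: COTYPE DETERMINES THE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex relaxation recovers a coefficient matrix with few nonzero rows by minimizing the sum of the norms of its rows. Any norm can be used. This paper determines, for every norm and up to absolute constants, how many nonzero rows the method tolerates over a Gaussian dictionary, provided that the number of signals is not too large.

The answer is the dimension of the signals divided by the square of a generalized cotype constant. In particular, a Banach space supports recovery of a constant proportion of nonzero rows, in all its finite-dimensional subspaces, exactly when it has cotype 2. The main step extends the theorem of Kashin, Garnaev, and Gluskin to coefficients in a normed space. This extension does not follow from the restricted isometry property.

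*Key words and phrases.* Convex relaxation, cotype, multiple measurement vectors, simultaneous sparse approximation.

## 1. Introduction

Convex relaxation for simultaneous sparse approximation involves a design decision, which raises the following question.

> *Given a norm for measuring the rows of a coefficient matrix, how many rows can be nonzero before minimizing the sum of the row norms stops returning the correct matrix?*

Let $\Phi$ be a $d\times N$ dictionary, and suppose that we observe $K$ signals $S=\Phi B_0$. Fix a normed space $E=(\mathbb R^K,\|\cdot\|_E)$, write $b_\omega$ for the rows of a matrix $B$, and solve

$$\min_B\ J_E(B)=\sum\nolimits_\omega\|b_\omega\|_E\qquad\text{subject to}\qquad \Phi B=S.\tag{RX}$$

Tropp [Tro06] analyzed the choice $E=\ell_\infty^K$ and asked how the different relaxations compare in theory. We answer this question for Gaussian dictionaries, for all norms at once, in the worst case over $B_0$.

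The answer is a function $\kappa_E(t)$ of the redundancy $t=N/d$. Its value at $t=1$ is the classical Gaussian cotype 2 constant of $E$. The largest $m$ for which (RX) recovers every matrix with $m$ nonzero rows is

$$m_\star\ \asymp\ \frac{d}{\kappa_E(N/d)^2},\tag{1.1}$$

where the implied constants are absolute. We also show that

$$\kappa_E(1)\ \le\ \kappa_E(t)\ \le\ C\,\kappa_E(1)\log\bigl(2t\,\kappa_E(1)\bigr).$$

Thus, at a fixed redundancy, the cotype constant determines the threshold up to powers of its own logarithm.

Both halves of (1.1) assume that $K\le d^{9/10}$, and we will see that some bound on $K$ is necessary. The failure half also assumes that $m\ge 2K$ and that $N/d$ exceeds an absolute constant. The precise statements are Corollary 5.2 and Theorem 6.1.

1.1. **Outline.** Section 2 fixes notation and lists the results that we quote. Section 3 introduces $\kappa_E$ and estimates it. Section 4 contains the technical work. Sections 5 and 6 prove the two halves of (1.1) and give examples. Section 7 discusses the literature and the origins of the methods.

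## 2. Notation

All scalars are real. The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The dual of $E$ is $E^*$. The matrix $X_\Lambda$ consists of the rows of $X$ listed in $\Lambda$, while $\Phi_\Lambda$ consists of the corresponding columns, or *atoms*, of $\Phi$.

A *Gaussian* vector or matrix has independent standard normal entries, and $g,G$ always denote such objects. We do not normalize the atoms of a Gaussian dictionary. The width of a set of matrices is $w(\mathcal Y)=\mathbb E\sup_{Z\in\mathcal Y}\langle G,Z\rangle$. Our probability bounds are trivial for bounded $d$, so we assume throughout that $d$ exceeds an absolute constant.

We use Gaussian concentration, Gaussian isoperimetry, and the usual bounds $\sqrt d\pm\sqrt k$ on the expected extreme singular values of a Gaussian $d\times k$ matrix. By Jensen's inequality, $\mathbb EF(GD)\le\mathbb EF(G')$ when $F$ is convex, $\|D\|\le1$, and $G'$ is Gaussian of the same size as $GD$. We also need four further facts.

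**(F1)** For $|\rho|\le1$, let $O_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$. This averaging operator multiplies the Hermite component of degree $j$ by $\rho^j$. The operator $O_{1/7}$ is a contraction from $L_2$ to $L_{50}$ [Nel73].

**(F2)** A compact set $\mathcal Y$ has subsets $\mathcal Y_i$, $i\ge0$, with $|\mathcal Y_i|\le2^{2^i}$ and $\sum_i2^{i/2}\operatorname{dist}_{\rm F}(Z,\mathcal Y_i)\le Cw(\mathcal Y)$ for every $Z\in\mathcal Y$. This is the majorizing measure theorem [Tal14].

**(F3)** For independent centered random matrices $S_j$ with at most $d$ rows and columns,

$$\Bigl(\mathbb E\bigl\|\textstyle\sum_j S_j\bigr\|^2\Bigr)^{1/2}\le C\bigl(\sqrt{v\log d}+L\log d\bigr),$$

where $v=\max\{\|\sum\mathbb ES_jS_j^T\|,\|\sum\mathbb ES_j^TS_j\|\}$ and $L^2=\mathbb E\max_j\|S_j\|^2$ [Tro16].

**(F4)** The 2-summing norm of a linear map $M:\mathbb R^k\to E$ is

$$\pi_2(M)=\sup\Bigl\{\bigl(\textstyle\sum_i\|Mw_i\|_E^2\bigr)^{1/2}:\ \sum_iw_iw_i^T\preceq I\Bigr\}.$$

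Families of $k$ vectors attain at least half of this supremum [TJ79]. The definition also gives $\mathbb E\|My\|_E\le\pi_2(M)\,\|\mathbb Eyy^T\|^{1/2}$ for every random vector $y$.

## 3. Convex Relaxation and Cotype

3.1. **The Null Space.** Program (RX) recovers every matrix supported on $\Lambda$ if and only if

$$J_E(X_\Lambda)<J_E(X_{\Lambda^c})\qquad\text{whenever }\Phi X=0\text{ and }X\ne0\tag{3.1}$$

[BF09, Thm. 3.1]. So we must understand which families of rows can occur in the null space.

The simplest ones look like samples of a Gaussian vector. When there are many atoms, the rows can be far from Gaussian, but they must remain correlated with a Gaussian vector at the level $\sqrt{d/N}$. This intuition leads to our definition.

3.2. **The Cotype Function.** Let $t\ge1$. A random vector $\xi$ is *$t$-admissible* if it can be coupled with a Gaussian vector $g$ of the same dimension so that

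$$\mathbb E\,\xi g^T=I\qquad\text{and}\qquad\mathbb E\,\xi\xi^T\preceq tI.$$

Define $\kappa_E(t)$ as the least constant for which

$$\Bigl(\sum\nolimits_{i=1}^n\|x_i\|_E^2\Bigr)^{1/2}\le\kappa_E(t)\ \mathbb E\Bigl\|\sum\nolimits_{i=1}^n\xi_ix_i\Bigr\|_E\tag{3.2}$$

for all $n$, all $x_i\in E$, and all $t$-admissible $\xi$. When $t=1$, the constraints force $\xi=g$, so $\kappa_E(1)$ is the Gaussian cotype 2 constant.

We may always assume that $\xi$ is an odd function of $g$. Indeed, passing to $\mathbb E[\xi\mid g]$ and then to its odd part preserves admissibility and does not increase the right-hand side of (3.2).

**Lemma 3.1.** *The number $\kappa_E(t)$ is the least constant for which $\pi_2(M)\le\kappa_E(t)\,\mathbb E\|M\xi\|_E$ for all $k\le K$, all $M:\mathbb R^k\to E$, and all $t$-admissible $\xi$ in $\mathbb R^k$. Moreover,*

$$\kappa_E(At)\le\sqrt{2A}\,\kappa_E(t)\qquad\text{for }t\ge2,\ A\ge1.\tag{3.3}$$

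*Proof.* Any family in $E$ can be written as $x_i=Mv_i$, where the $v_i$ are the rows of an $n\times k$ matrix $V$ with orthonormal columns and $k\le K$. Then $\sum\xi_ix_i=MV^T\xi$, and $V^T\xi$ is $t$-admissible. So the inequality for $\pi_2$ implies (3.2).

Conversely, a family with $\sum w_iw_i^T\preceq I$ extends to the rows of such a matrix $V$. Apply (3.2) to the vectors $Mw_i$ and the admissible vector $V\xi+(I-VV^T)g'$, where $g'$ is an independent Gaussian vector.

Finally, let $\xi$ be odd and $At$-admissible, and put $a=\sqrt{2A}$. The vector $aO_{1/a}\xi$ has linear part $g$. Its nonlinear part has second moment at most $a^{-2}At\,I\preceq(t-1)I$, so it is $t$-admissible. This substitution increases the right-hand side of (3.2) by a factor of at most $a$. ☐

3.3. **Estimates.** Let $T(E^*)$ be the least constant with $\mathbb E\|\sum g_iu_i\|_{E^*}\le T(E^*)(\sum\|u_i\|_{E^*}^2)^{1/2}$. Pisier's bound on the $K$-convexity constant gives $T(E^*)\le C\kappa_E(1)\log(2K)$ [Pis89].

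**Proposition 3.2.** *For every $t\ge1$:*

1. $\kappa_E(t)\ge\max\{\kappa_E(1),\,c\sqrt{\log t}\}$.
2. $\kappa_E(t)\le C\kappa_E(1)\log(2t\,\kappa_E(1))$.
3. $\kappa_E(t)\le C\bigl(T(E^*)+\sqrt{\log 2t}\bigr)$.
4. *If $E$ is a space of matrices with the nuclear norm, then* $\kappa_E(t)\le C\sqrt{\log 2t}$.

*Proof.* (1) The function $\kappa_E$ is nondecreasing and at least one. For $t\ge2$, choose $s\ge c\sqrt{\log t}$ so that a scalar Gaussian satisfies $\mathbb Eg^2\mathbf 1_{|g|>s}=1/t$. Then $\xi=tg\mathbf 1_{|g|>s}$ is $t$-admissible, and $\mathbb E|\xi|\le1/s$.

(2) Bernstein's inequality gives $|q'(0)|\le2p\max_{|\rho|\le1/2}|q(\rho)|$ for polynomials of degree at most $p$. By the Hahn–Banach Theorem, some signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $2p$, represents $q\mapsto q'(0)$ on these polynomials. Therefore $\int O_\rho\xi\,d\mu(\rho)=g+y$, where $\mathbb Eyy^T\preceq(2p\,2^{-p})^2tI$. It follows that

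$$\pi_2(M)\le\kappa_E(1)\,\mathbb E\|Mg\|_E\le2p\,\kappa_E(1)\Bigl[\mathbb E\|M\xi\|_E+2^{-p}\sqrt t\,\pi_2(M)\Bigr].$$

Take $p=\lceil C\log(2t\kappa_E(1))\rceil$, and absorb the last term on the left.

(3) Normalize $\sum\|x_i\|_E^2=1$, and put $v=\sum\xi_ix_i$. Let $U$ have rows $u_i$ with $\|u_i\|_{E^*}=\|x_i\|_E$ and $\langle u_i,x_i\rangle=\|x_i\|_E^2$. Then $\|U^Tz\|_{E^*}\le\|z\|_2$ for every $z$, and $\mathbb E\|Uv\|_2^2\le t$.

The set $\{z:\|U^Tz\|_{E^*}\le2T(E^*)\}$ has Gaussian measure at least one half. By isoperimetry, we can write $g=z+y$ with $\|U^Tz\|_{E^*}\le2T(E^*)+s$ and $\mathbb E\|y\|_2^2\le2e^{-s^2/2}$. For $s^2=2\log 8t$, we obtain

$$1=\mathbb E\langle U^Tg,v\rangle\le(2T(E^*)+s)\,\mathbb E\|v\|_E+\tfrac12.$$

(4) For a sequence of matrices, put $|u|^2=\max\{\|\sum u_iu_i^T\|,\|\sum u_i^Tu_i\|\}$. Let $a$ be the maximum of $\sum\langle u_i,x_i\rangle$ over $|u|\le1$. Since $|u|^2\le\sum\|u_i\|^2$, we have $a\ge(\sum\|x_i\|_*^2)^{1/2}$.

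Form $h=\sum g_iu_i$ from a maximizer. In Wick's formula for $\mathbb E(h^Th)^{p+1}$, each pairing is a product of block rows and block columns of the $u_i$ or their transposes, tensored with identities. Each pairing therefore has norm at most one, and $\|\mathbb E(h^Th)^{p+1}\|\le(2p+1)!!\le(3p)^p$.

Clip the singular values of $h$ at $s=\sqrt{3ep}$ to write $h=f+r$. Then $\|f\|\le s$ and $r^Tr\preceq s^{-2p}(h^Th)^{p+1}$. Hence $\mathbb Er^Tr\preceq e^{-p}I$, and likewise for $rr^T$. With $p=\lceil\log4t\rceil$, Bessel's inequality shows that $u_i'=\mathbb E\xi_ir$ satisfies $|u'|\le\frac12$. Thus

$$a=\mathbb E\bigl\langle h,\textstyle\sum\xi_ix_i\bigr\rangle\le s\,\mathbb E\bigl\|\sum\xi_ix_i\bigr\|_*+a/2.\qquad☐$$

## 4. Lemmata

Lemmata 4.2 and 4.3 lead to recovery, and Lemma 4.4 leads to failure. We begin with moment bounds that serve both purposes.

4.1. **Moments.** Call a random vector $\xi$ *$\theta$-regular* if it is centered and $\|\langle z,\xi\rangle\|_{L_{50}}\le\theta$ for every unit vector $z$. By (F1), the vector $O_{1/7}\zeta$ is $\theta$-regular whenever $\zeta$ is an odd function of $g$ with $\mathbb E\zeta\zeta^T\preceq\theta^2I$.

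**Lemma 4.1.** *Let $k\le d^{9/10}$ and $n\ge d$. Let $(h_j,\xi_j)$, $j\le n$, be independent copies of a pair of vectors in $\mathbb R^k$, the first Gaussian and the second $\theta$-regular. Let $H$ and $Z$ have these rows. Fix an orthogonal projector $P$ on $\mathbb R^n$ of rank at most $d^{0.91}$. Then, in root mean square,*

$$\|Z\|\le C\theta\sqrt n,\qquad\|H^TZ-\mathbb EH^TZ\|\le C\theta\sqrt n\,d^{0.48},\qquad\|PZ\|\le C\theta\,d^{0.48}.$$

*Proof.* Write $P=VV^T$, where $V$ has orthonormal columns and rows $v_j$. Apply (F3) to the centered versions of $\xi_j\xi_j^T$, of $h_j\xi_j^T$, and of $v_j\xi_j^T$.

The $L_{50}$ norm of $\|\xi_j\|_2$ is at most $\theta\sqrt k$. Bound $v$ by the Cauchy–Schwarz inequality. Bound the maximum in $L$ by the $\ell_{25}$ norm in the first two cases and by the $\ell_{50}$ norm in the third, using $\sum\|v_j\|_2^{50}\le d$. Up to constants, the pairs $(v,L)$ are at most

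$$(nk\theta^4,\ n^{1/25}k\theta^2),\qquad(nk\theta^2,\ n^{1/25}k\theta),\qquad(d^{0.91}\theta^2,\ d^{1/50}\sqrt k\,\theta).$$

Substitute the bounds on $k$ and $n$, and note that $\|\mathbb EZ^TZ\|\le n\theta^2$. ☐

4.2. **An Escape Theorem for the Nuclear Norm.** The same dictionary acts on every column, so the classical escape theorem cannot be applied to the matrix as one long vector. The next result takes its place. It is essential that the probability improves with $r$.

**Lemma 4.2.** *Let $\Phi$ be a Gaussian $d\times N$ matrix, let $\mathcal Y\subset\mathbb R^{N\times n}$ be compact, and let $1\le r\le n\le d/4$. With probability at least $1-Ce^{-cdr}$,*

$$\sum\nolimits_{l\ge r}\sigma_l(Z)\le\frac C{\sqrt d}\bigl(w(\mathcal Y)+\|\Phi Z\|_*\bigr)\qquad\text{for all }Z\in\mathcal Y.$$

*Proof.* We start with two estimates for a fixed matrix $Y$. If $4j+1\le n$, then

$$\sigma_{2j+1}(\Phi Y)\ge\tfrac14\sqrt d\;\sigma_{4j+1}(Y)\tag{4.1}$$

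except with probability $e^{-(2j+1)d/32}$. To see this, restrict $Y$ to its leading $4j+1$ singular directions. It then suffices to prove $\sigma_{2j+1}(H)\ge\frac14\sqrt d$ for a Gaussian $d\times(4j+1)$ matrix $H$. The Euclidean norm of the last $2j+1$ singular values of $H$ is a 1-Lipschitz function with mean at least $\frac12\sqrt{(2j+1)d}$, so concentration gives the claim.

Second, the sum of the $p$ largest singular values of $\Phi Y$ is $\|Y\|_{\rm F}$-Lipschitz in $\Phi$, with mean at most $\sqrt{pd}\,\|Y\|_{\rm F}$. Except with probability $e^{-pd/2}$,

$$\sum\nolimits_{l\le p}\sigma_l(\Phi Y)\le2\sqrt{pd}\,\|Y\|_{\rm F}.\tag{4.2}$$

Shift the index in (F2) to obtain sets $\mathcal Z_k$ with $|\mathcal Z_k|\le\exp(2^kd/1000)$. For each $Z\in\mathcal Y$, the nearest points $Z_k\in\mathcal Z_k$ and the distances $e_k=\|Z-Z_k\|_{\rm F}$ satisfy

$$\sum\nolimits_{k\ge0}2^{k/2}e_k\le Cw(\mathcal Y)/\sqrt d.\tag{4.3}$$

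Put $k_0=\lfloor\log_2r\rfloor$ and $j_k=\lceil2^k/5\rceil-1$. By a union bound, the following hold for all $k\ge k_0$ with the required probability:

- If $2^k\le n$, then (4.1) holds with $j=j_k$ for every $Y\in\mathcal Z_k$.
- Estimate (4.2) holds with $p=2^k$ for every $Y\in\mathcal Z_{k+1}-\mathcal Z_k$.

Fix $Z$, and put $\beta_i=2\sqrt{2^id}\,\|Z_{i+1}-Z_i\|_{\rm F}$ for $i\ge k_0$. Then $\sum\beta_i\le Cw(\mathcal Y)$. Split off the leading $2^i$ singular values to write

$$\Phi(Z_{i+1}-Z_i)=M_i+R_i,\qquad\|M_i\|_*\le\beta_i,\qquad\|R_i\|\le2^{-i}\beta_i.$$

Thus $\Phi Z_k=L_k-\sum_{i\ge k}R_i$, where $L_k=\Phi Z-\sum_{i\ge k}M_i$.

We control all the $L_k$ with a single pair of matrices. Let $U$ and $V$ be the sums of $(MM^T)^{1/2}$ and of $(M^TM)^{1/2}$, as $M$ runs through $\Phi Z,M_{k_0},M_{k_0+1},\dots$. Both traces are at most $\|\Phi Z\|_*+\sum\beta_i$. The block matrix $\begin{bmatrix}U&L_k\\L_k^T&V\end{bmatrix}$ is a sum of positive semidefinite matrices. Hence $L_k=U^{1/2}D_kV^{1/2}$ with $\|D_k\|\le1$, and

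$$\sigma_{2j+1}(L_k)\le\sqrt{\sigma_{j+1}(U)\,\sigma_{j+1}(V)}.$$

Now take $j=j_k$, so that $5j+1\le2^k$. Weyl's inequality and (4.1) yield

$$\sigma_{2^k}(Z)\le\sigma_{4j+1}(Z_k)+\frac{e_k}{\sqrt{j+1}}\le\frac4{\sqrt d}\Bigl[\frac{\sigma_{j+1}(U)+\sigma_{j+1}(V)}2+\sum_{i\ge k}2^{-i}\beta_i\Bigr]+\frac{\sqrt5\,e_k}{2^{k/2}}.$$

Multiply by $2^k$, and sum over $k\ge k_0$ with $2^k\le n$. The left-hand side dominates $\sum_{l\ge r}\sigma_l(Z)$. On the right, use (4.3) together with

$$\sum\nolimits_k2^k\sigma_{\lceil2^k/5\rceil}(U)\le10\operatorname{tr}U,\qquad\sum\nolimits_k2^k\sum\nolimits_{i\ge k}2^{-i}\beta_i\le2\sum\nolimits_i\beta_i,$$

and the same bound for $V$. ☐

4.3. **Truncation.** Next, we put the cotype inequality in dual form. A positive definite $K\times K$ matrix $\Gamma$ is *$(\beta,\varepsilon)$-truncatable* if

$$\Gamma^{1/2}g=f(g)+\Gamma^{1/2}y(g),\tag{4.4}$$

where $\|f(g)\|_{E^*}\le\beta$ always and $y(g)$ is $\varepsilon$-regular. In words, a normal vector with covariance $\Gamma$ can be moved into a ball of $E^*$ with a small relative error in every direction.

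**Lemma 4.3.** *Let $t\ge2$. Suppose that $\Gamma_0=\sum u_iu_i^T$ is positive definite and $\sum\|u_i\|_{E^*}^2\le1$. Then some $\Gamma\succeq\Gamma_0$ is $(14\kappa_E(t),\,10/\sqrt t)$-truncatable.*

*Proof.* Abbreviate $\kappa=\kappa_E(t)$. Given positive definite $\Gamma$ and $P$, let $h=\Gamma^{1/2}g$. Let $f_0$ be the point of the ball $\{\|u\|_{E^*}\le2\kappa\}$ nearest to $h$ in the metric of the quadratic form $P$. Put

$$r=h-f_0,\qquad x=Pr,\qquad R=\mathbb Err^T.$$

The vector $x$ is an outer normal to the ball at $f_0$, so $\langle f_0,x\rangle=2\kappa\|x\|_E$. As a function of $h$, it is the gradient of half the squared distance to the ball, whose Hessian lies between $0$ and $P$ almost everywhere. Gaussian integration by parts gives $\mathbb Exh^T=D\Gamma$, where $D$ is symmetric and $0\preceq D\preceq P$. Both $D$ and $R$ depend continuously on $(\Gamma,P)$.

Fix $\eta\in(0,1/K)$. Set $b=4\|\Gamma_0\|/\eta$, $\alpha=\operatorname{tr}D+K\eta$, and $\vartheta=\min\{1,\alpha b/\operatorname{tr}R\}$. The map

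$$(\Gamma,P)\longmapsto\bigl(\Gamma_0+\vartheta R/\alpha,\ (D+\eta I)/\alpha\bigr)$$

sends the compact convex set

$$\{\Gamma\succeq\Gamma_0,\ \operatorname{tr}(\Gamma-\Gamma_0)\le b\}\times\{P\succeq\tfrac\eta2I,\ \operatorname{tr}P=1\}$$

continuously into itself, since $\alpha\le2$ there. Brouwer's Theorem provides a fixed point. At this point,

$$2\kappa\,\mathbb E\|x\|_E=\operatorname{tr}(D\Gamma)-\operatorname{tr}(PR)=\alpha\operatorname{tr}(P\Gamma_0)-(1-\vartheta)\operatorname{tr}(PR)-\eta\operatorname{tr}\Gamma.\tag{4.5}$$

The left-hand side is nonnegative, so $\operatorname{tr}\Gamma\le b/2$. This forces $\vartheta=1$, and hence $R\preceq\alpha\Gamma$.

We claim that $\alpha<1/(t-1)$ when $\eta$ is small. Put $M=\alpha P\Gamma^{1/2}$, and define $\xi$ by $M\xi=x+\eta h$. Then $\mathbb E\xi g^T=I$. The nonlinear part of $M\xi$ is that of $x$, and its second moment is at most $PRP\preceq MM^T/\alpha$. Thus $\xi$ is $(1+1/\alpha)$-admissible.

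Suppose that $\alpha\ge1/(t-1)$, so that $\xi$ is $t$-admissible. The vectors $w_i=\Gamma^{-1/2}u_i$ satisfy $\sum w_iw_i^T\preceq I$. Lemma 3.1 and (4.5) give

$$\alpha\operatorname{tr}(P\Gamma_0)=\sum\nolimits_i\langle u_i,Mw_i\rangle\le\pi_2(M)\le\tfrac12\alpha\operatorname{tr}(P\Gamma_0)+\kappa\eta\,\mathbb E\|h\|_E.$$

The last term is $O(\sqrt\eta)$ as $\eta\to0$, because $\operatorname{tr}\Gamma\le b/2$. But $\alpha\operatorname{tr}(P\Gamma_0)\ge\lambda_{\min}(\Gamma_0)/(t-1)$. This contradiction proves the claim.

For small $\eta$, the odd function $y_0=\Gamma^{-1/2}r$ therefore has second moment at most $(2/t)I$. Apply $7O_{1/7}$, which fixes linear functions, to the identity $h=f_0+\Gamma^{1/2}y_0$. The result is (4.4). ☐

4.4. **Synthesis.** The last lemma builds a prescribed signal matrix from coefficient rows with a prescribed distribution.

**Lemma 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $k\le d^{9/10}$ and $n\ge d$. Let $\xi=\xi(g)$ be $\theta$-regular in $\mathbb R^k$, with $\mathbb E\xi g^T=I$ and $\theta^2\le c_0n/d$. Let $A$ be a Gaussian $d\times n$ matrix, and fix $S\in\mathbb R^{d\times k}$ and $M:\mathbb R^k\to E$. Using $A$ and auxiliary randomness, one can construct $Z\in\mathbb R^{n\times k}$ with*

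$$\mathbb EJ_E(ZM^T)\le2\|S\|\,\mathbb E\|M\xi\|_E\qquad\text{and}\qquad\mathbb E\|S-AZ\|\le Cd^{-1/50}\|S\|.$$

*Proof.* We shrink the residual repeatedly, exposing only a small part of $A$ each time. Before step $s$, the history $\mathcal F_s$ determines a residual $S_s$ and orthogonal projectors $\Pi_s$ on $\mathbb R^d$ and $P_s$ on $\mathbb R^n$. We maintain

$$\Pi_sS_s=0,\qquad A(I-P_s)=(I-\Pi_s)A_s(I-P_s),\tag{4.6}$$

where $A_s$ is Gaussian and independent of $\mathcal F_s$. Initially, $S_0=S$, $A_0=A$, and both projectors vanish. We take $\lceil\log_2d\rceil$ steps. Each raises the ranks by at most $2k$, so the ranks remain below $d^{0.91}$.

At step $s$, write $S_s=\mu_sQD$. Here $\mu_s=\|S_s\|$, the matrix $Q$ has $k$ orthonormal columns with $\Pi_sQ=0$, and $\|D\|\le1$. With a new Gaussian matrix $G'$, set

$$H=A_s^TQ,\qquad G_s=HD+G'(I-D^TD)^{1/2}.$$

Given $\mathcal F_s$, each of $H$ and $G_s$ is Gaussian. Obtain $Z_s$ by applying $\xi$ to each row of $G_s$. Since $\mathbb E\xi g^T=I$, we have $\mathbb E[H^TZ_s\mid\mathcal F_s]=nD$. Define

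$$\Pi_{s+1}=\Pi_s+QQ^T,\qquad S_{s+1}=-\frac{\mu_s}n(I-\Pi_{s+1})A_sZ_s.$$

From (4.6), we obtain $S_s=(\mu_s/n)AZ_s+S_{s+1}+R_s$, where

$$R_s=\frac{\mu_s}n\Bigl[Q(nD-H^TZ_s)-\bigl(A-(I-\Pi_s)A_s\bigr)P_sZ_s\Bigr].$$

To continue, let $P_{s+1}$ project onto the sum of the ranges of $P_s$, $H$, and $Z_s$. Add $G'$, $H$, and $A_sP_{s+1}$ to the history. Given $\mathcal F_s$, the matrix $(I-QQ^T)A_s$ is independent of $(G',H)$, which determine $P_{s+1}$. So the block $(I-QQ^T)A_s(I-P_{s+1})$ is still standard Gaussian given $\mathcal F_{s+1}$. Keep this block and resample the rest of $A_s$ to form $A_{s+1}$. Because $Q^TA_s(I-P_{s+1})=0$, relation (4.6) persists.

It remains to estimate the terms. Given $\mathcal F_s$, the matrix $Z_s$ is independent of $(I-\Pi_{s+1})A_s$. For small $c_0$, Lemma 4.1 gives

$$\mathbb E[\mu_{s+1}^2\mid\mathcal F_s]\le C\mu_s^2\theta^2d/n\le\mu_s^2/4.$$

Hence $\|\mu_s\|_{L_2}\le2^{-s}\|S\|$. The norms $\|A\|$ and $\|A_s\|$ are at most $C\sqrt n$ in root mean square. The Cauchy–Schwarz inequality and the other two bounds of Lemma 4.1, applied conditionally, give

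$$\mathbb E\|R_s\|\le C\,2^{-s}\|S\|\,\theta\,d^{0.48}/\sqrt n\le C\,2^{-s}d^{-1/50}\|S\|.$$

Take $Z=\sum_s(\mu_s/n)Z_s$. Then $S-AZ$ is the last residual plus $\sum R_s$, which proves the second assertion. The $s$th term of $Z$ contributes at most $\mathbb E\mu_s\cdot\mathbb E\|M\xi\|_E$ to $\mathbb EJ_E(ZM^T)$, which proves the first. ☐

## 5. When the Relaxation Succeeds

5.1. **The Geometry of the Null Space.** Our first theorem says that the row norms of a matrix in the null space are spread over many rows.

**Theorem 5.1.** *Let $E$ be a normed space of dimension $K\le d^{9/10}$, and let $\Phi$ be a Gaussian $d\times N$ matrix with $N\ge2d$. With probability at least $1-Ce^{-cd}$, every $X\in\mathbb R^{N\times K}$ satisfies*

$$\Bigl(\sum\nolimits_\omega\|x_\omega\|_E^2\Bigr)^{1/2}\le\frac{C\,\kappa_E(N/d)}{\sqrt d}\Bigl(J_E(X)+\mathbb E_g\|(\Phi X)^Tg\|_E\Bigr).$$

*Proof.* Let $t=AN/d$, where the absolute constant $A\ge200$ will be chosen last. Put $\beta=14\kappa_E(t)$ and $\varepsilon=10/\sqrt t\le\frac12$. Let $\mathcal G$ be the set of $(\beta,\varepsilon)$-truncatable matrices. For a matrix $X$ with $K$ columns and at least $K$ rows, define

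$$\nu(X)=\sup\nolimits_{\Gamma\in\mathcal G}\|X\Gamma^{1/2}\|_*,\qquad\ell(X)=\mathbb E\|X^Tg\|_E.$$

We claim that

$$\Bigl(\sum\nolimits_\omega\|x_\omega\|_E^2\Bigr)^{1/2}\le\nu(X)\le2\beta\,\ell(X).\tag{5.1}$$

For the first inequality, let $U$ have the same shape as $X$, full column rank, and $\sum\|u_\omega\|_{E^*}^2\le1$. Lemma 4.3 gives $\Gamma\in\mathcal G$ with $\Gamma\succeq U^TU$. Hence $\langle U,X\rangle\le\|X\Gamma^{1/2}\|_*$, and we take the supremum over $U$.

For the second, choose $V$ with orthonormal columns so that $\|X\Gamma^{1/2}\|_*=\operatorname{tr}(V^TX\Gamma^{1/2})$. By (4.4) and the bound $\|\mathbb Eyg^T\|\le\varepsilon$,

$$\|X\Gamma^{1/2}\|_*=\mathbb E\langle X^TVg,\Gamma^{1/2}g\rangle\le\beta\,\ell(X)+\varepsilon\|X\Gamma^{1/2}\|_*.$$

This proves (5.1). In particular, $\nu$ is a norm.

Next, introduce the norm $q(X)=\beta J_E(X)+\varepsilon\sqrt N\,\nu(X)$ on $\mathbb R^{N\times K}$. Let $\mathcal T_n$ consist of the matrices $D\Gamma^{1/2}$, where $\Gamma\in\mathcal G$ and $D$ is an $n\times K$ contraction. For $T\in\mathcal T_n$, put $\mathcal Y_T=\{XT^T:q(X)\le1\}$.

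Applying (4.4) to each row gives $G\Gamma^{1/2}=F+Y\Gamma^{1/2}$, and so

$$\langle G\Gamma^{1/2},X\rangle\le\beta J_E(X)+\|Y\|\,\nu(X).$$

Lemma 4.1 shows that $\mathbb E\|Y\|\le C\varepsilon\sqrt N$. The contraction $D$ cannot increase the width. Therefore $w(\mathcal Y_T)\le C$, with a constant that does not depend on $A$.

We need Lemma 4.2 for all $T$ at once. A net of all $K\times K$ matrices is too large for this, so we treat the singular values in ranges. Let $b=\lfloor d^{1/20}\rfloor$, let $r$ run through those of $1,b,b^2,\dots$ that do not exceed $K$, and put $n=\min\{K,br\}$. There are at most 40 such ranges $[r,n]$.

The set $\mathcal T_n$ lies in the unit ball of the norm $T\mapsto\sup_X\|XT^T\|_*/\nu(X)$. Hence it contains a $\frac1{160}$-net with at most $e^{CnK}\le\exp(Crd^{0.95})$ elements. With probability at least $1-Ce^{-cd}$, the conclusion of Lemma 4.2 holds for $\mathcal Y_T$, for every range and every $T$ in its net.

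Fix $X$ and $\Gamma\in\mathcal G$. For each range, let $T=D\Gamma^{1/2}$, where the rows of $D$ are the leading $n$ right singular vectors of $X\Gamma^{1/2}$. Let $T_0$ be the nearest point of the net. The function $\sum_{l\ge r}\sigma_l$ is 1-Lipschitz in the nuclear norm, so

$$\sum_{l=r}^n\sigma_l(X\Gamma^{1/2})\le\sum_{l\ge r}\sigma_l(XT_0^T)+\frac{\nu(X)}{160}\le\frac C{\sqrt d}\bigl(q(X)+\nu(\Phi X)\bigr)+\frac{\nu(X)}{160}.$$

Sum over the ranges, and take the supremum over $\Gamma$. Since $\varepsilon\sqrt{N/d}=10/\sqrt A$, we reach

$$\nu(X)\le\frac{C\beta}{\sqrt d}\bigl(J_E(X)+\ell(\Phi X)\bigr)+\Bigl(\frac C{\sqrt A}+\frac14\Bigr)\nu(X).$$

Choose $A$ so that the last coefficient is at most one half. Then (5.1) and (3.3) complete the proof. ☐

5.2. **Performance of the Relaxation.** The theorem also covers noisy data and the error-constrained program of [Tro06]. Since $\kappa_E$ is invariant under rescaling of the norm, we may assume that $\|\cdot\|_E\le\|\cdot\|_2$.

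**Corollary 5.2.** *Suppose that the event of Theorem 5.1 occurs and that*

$$d\ge C\,m\,\kappa_E(N/d)^2.$$

*Let $\|S-\Phi B_0\|_{\rm F}\le\delta$, and let $B_\star$ minimize $J_E(B)$ subject to $\|S-\Phi B\|_{\rm F}\le\delta$. Then, for every set $\Lambda$ of at most $m$ indices,*

$$J_E(B_\star-B_0)\le4J_E\bigl((B_0)_{\Lambda^c}\bigr)+2\delta.$$

*In particular,* (RX) *recovers every matrix with at most $m$ nonzero rows.*

*Proof.* Put $X=B_\star-B_0$. Then $\ell(\Phi X)\le\|\Phi X\|_{\rm F}\le2\delta$. Theorem 5.1 and the Cauchy–Schwarz inequality give $J_E(X_\Lambda)\le\frac14(J_E(X)+2\delta)$. Minimality and the triangle inequality give $J_E(X)\le2J_E(X_\Lambda)+2J_E((B_0)_{\Lambda^c})$. Combine the two bounds. ☐

## 6. When the Relaxation Fails

6.1. **Performance of the Relaxation.** The condition of Corollary 5.2 is necessary for every norm. Moreover, the matrix that defeats the relaxation can be chosen before the dictionary is drawn.

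**Theorem 6.1.** *There is an absolute constant $C_0\ge2$ with the following property. Let $E$ have dimension $K\le d^{9/10}$, and suppose that $N\ge C_0d$ and $2K\le m\le d$. There is a fixed matrix $B_0$ with at most $m$ nonzero rows such that, for a Gaussian $d\times N$ dictionary,*

$$\mathbb P\{\text{(RX) recovers }B_0\}\le C\sqrt{\frac d{m\,\kappa_E(N/d)^2}}+\frac Cd.$$

When $m>d$, recovery of all matrices is impossible, because any $d+1$ atoms are linearly dependent.

*Proof.* Put $t=N/d$ and $\kappa=\kappa_E(t)$. By Lemma 3.1, there are $k\le K$, a map $M:\mathbb R^k\to E$, and an odd $t$-admissible $\xi_0$ with

$$\pi_2(M)=1,\qquad\mathbb E\|M\xi_0\|_E\le2/\kappa.$$

First, we construct $B_0$. By (F4), there are at most $k$ vectors $w_i$ with $Mw_i\ne0$, $\sum w_iw_i^T\preceq I$, and $a^2=\sum\|Mw_i\|_E^2\ge\frac14$. Let $W$ have $m_i=\lceil m\|Mw_i\|_E^2/(2a^2)\rceil$ rows equal to $w_i/\sqrt{m_i}$, for each $i$. Then $\|W\|\le1$, and $W$ has at most $m/2+k\le m$ rows. Let $B_0$ equal $WM^T$ on a fixed set $\Lambda$ and vanish elsewhere. We have

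$$J_E(B_0)=\sum\nolimits_i\sqrt{m_i}\,\|Mw_i\|_E\ge\sqrt m/3.\tag{6.1}$$

Next, we construct a cheaper representation of the same signals. Choose 100 disjoint blocks of $n=\lfloor N/200\rfloor$ atoms outside $\Lambda$. For a constant $\rho\le7^{-3}$, put $\xi=\rho^{-1}O_\rho\xi_0$. Then $\mathbb E\xi g^T=I$ and $\mathbb E\|M\xi\|_E\le2/(\rho\kappa)$.

We can write $\xi=O_{1/7}\zeta$, where $\zeta$ has linear part $7g$. For $j\ge3$, the degree-$j$ component of $\zeta$ is that of $\xi_0$ multiplied by $7^j\rho^{j-1}\le\rho$. So $\xi$ is $\theta$-regular with $\theta^2=49+\rho^2t$. Choose $\rho$ small and then $C_0$ large, so that $n\ge d$ and $\theta^2\le c_0n/d$.

Apply Lemma 4.4 to the first block, conditionally on $\Phi_\Lambda$, with target $\Phi_\Lambda W$. This target has expected norm at most $2\sqrt d$. Apply the lemma again to the residual using the second block, and continue through all the blocks. Each target is independent of the block used for it. We obtain $Z\in\mathbb R^{N\times k}$ and $R=\Phi_\Lambda W-\Phi Z$ with

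$$\mathbb EJ_E(ZM^T)\le C\sqrt d/\kappa,\qquad\mathbb E\|R\|\le Cd^{-3/2}.$$

The matrix $B=(Z+\Phi^\dagger R)M^T$ satisfies $\Phi B=\Phi B_0$. Except with probability $e^{-d}$, we have $\|\Phi^\dagger\|\le2/\sqrt N$. In that case, the definition of $\pi_2$ gives

$$J_E(\Phi^\dagger RM^T)\le\sqrt N\,\|\Phi^\dagger R\|\le2\|R\|.$$

Recovery requires $J_E(B)\ge J_E(B_0)$. Markov's inequality and (6.1) bound the probability of this event. ☐

**Corollary 6.2.** *Fix an integer $t\ge C_0$. A Banach space has cotype 2 if and only if there is an $a>0$ with the following property. For each finite-dimensional subspace $E$, program* (RX) *with a Gaussian $d\times td$ dictionary recovers all matrices with at most $ad$ nonzero rows, with probability tending to one as $d\to\infty$.*

*Proof.* Cotype 2 means that $\kappa_E(1)$ is bounded over these subspaces. In that case, Proposition 3.2(2) and Corollary 5.2 provide $a$. Conversely, letting $d\to\infty$ in Theorem 6.1 gives $\kappa_E(1)\le\kappa_E(t)\le C/\sqrt a$. ☐

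6.2. **Comparison with Simple Sparse Approximation.** For $K=1$, Proposition 3.2 gives $\kappa_E(t)^2\asymp\log 2t$. We recover the familiar condition $d\gtrsim m\log(N/d)$.

For a general norm, the proposition shows that the number of dimensions needed per nonzero row lies, up to constants, between

$$\kappa_E(1)^2+\log(N/d)\qquad\text{and}\qquad\kappa_E(1)^2\log^2(2K)+\log(N/d).$$

So the cost of the norm is essentially added to the cost of locating the support.

6.3. **Example: Rows That Are Matrices.** Suppose that each row is an $n\times n$ matrix, so $K=n^2$. For the Schatten $q$-norm with $2\le q\le\infty$, comparison with the Frobenius norm gives $T(E^*)\le n^{1/2-1/q}$. For a matching lower bound, test (3.2) with the diagonal matrix units and the 2-admissible vector $\sqrt{\pi/2}\,\operatorname{sgn}g$. Hence

$$\kappa_E(t)^2\asymp n^{1-2/q}+\log t\qquad\text{for }t\ge2.$$

The same calculation applies to the diagonal matrices alone. For the norm of [Tro06], it gives $\kappa_E(t)^2\asymp K+\log t$. For that norm $\kappa_E(1)^2\asymp K/\log 2K$ [FLM77], so the logarithm of $\kappa_E(1)$ in Proposition 3.2(2) cannot simply be deleted.

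For the nuclear norm, Proposition 3.2(4) shows that Gaussian dictionaries perform as well as they do for a single signal, up to a constant. *Restricted isometry does not explain this fact.* We construct a dictionary that is nearly isometric on all vectors with $cd$ nonzero entries, yet fails with $O(d/n)$ nonzero rows.

Let $n$ be a large power of two, let $1/\eta$ be a fixed integer, and let $N'$ be a large multiple of $n^34^n$. Tensor products of the real Pauli matrices give $n^2$ orthogonal matrices $U_l$ that are mutually orthogonal in the trace inner product. Put $m=N'/(\eta^2n)$ and $N=N'+m$. Let $X$ have

- $m$ rows $(N'/m)U_l$, indexed by $\Lambda$, with every $l$ occurring equally often, and
- $N'$ rows $s{s'}^{T}$, with every pair $s,s'\in\{\pm1\}^n$ occurring equally often.

Then $J_E(X_\Lambda)=J_E(X_{\Lambda^c})=N'n$, which violates the inequality in (3.1).

Consider $v=Xa$, where $a$ is a vectorized matrix of Frobenius norm one. Direct calculation gives $\|v_\Lambda\|_2^2=\eta^2N'$ and $\|v_{\Lambda^c}\|_2^2=N'$. Two applications of Khintchine's inequality give $\|v_{\Lambda^c}\|_4^4\le9N'$. Thus any $\eta^4N'$ coordinates carry at most a fraction $4\eta^2$ of the energy of $v$. Equivalently, the projector $P$ onto the range of $X$ satisfies $\|Pz\|_2\le2\eta\|z\|_2$ for every $\eta^4N'$-sparse $z$.

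Take $d=\lfloor N/2\rfloor$ and $\Phi=d^{-1/2}G(I-P)$. With high probability, $d^{-1/2}G$ has norm at most 3 and preserves the lengths of all $c(\eta)d$-sparse vectors within a factor $1\pm\eta$. Then $\Phi$ preserves them within a factor $1\pm7\eta$. Nevertheless, $\Phi X=0$.

6.4. **Example: Too Many Signals.** Some bound on $K$ is needed in Theorem 5.1. Let $N=4d$ and $m=\lceil C\sqrt{d\log d}\rceil$. Choose finitely many $m$-dimensional quotients of $\ell_1^N$ so that every such quotient is within Banach–Mazur distance 2 of one of them. Let $E$ be their $\ell_2$ sum. Its dual is an $\ell_2$ sum of subspaces of $\ell_\infty^N$, so Proposition 3.2(3) gives $\kappa_E(4)^2\le C\log d$.

Now draw a Gaussian dictionary, and fix $\Lambda$ of size $m$. The $N\times m$ matrix with $X_\Lambda=I$ and $X_{\Lambda^c}=-\Phi_{\Lambda^c}^\dagger\Phi_\Lambda$ lies in the null space. With high probability, all entries of $X_{\Lambda^c}$ are $O(\sqrt{(\log d)/d})$.

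Give $\mathbb R^m$ the norm whose unit ball is the symmetric convex hull of the rows of $X_{\Lambda^c}$. These rows have total norm at most $N$, while each row of $X_\Lambda$ has norm at least $c\sqrt{d/\log d}$. This space embeds in $E$ with distortion 2. Hence (3.1) fails for $E$, although $m$ is far below $d/\log d$. We have not determined the largest $K$ for which (1.1) holds.

## 7. Comparison with Previous Work

The guarantees of [Tro06] and [CH06] are verified through coherence, which certifies only $O(\sqrt d)$ nonzero rows when $N\ge2d$. Van den Berg and Friedlander [BF09] proved the criterion (3.1) and showed that no row norm improves on scalar $\ell_1$ minimization in the worst case. Foucart and Gribonval [FG10] and Lai and Liu [LL11] showed that the Euclidean norm matches it.

The closest work on general norms is that of Adcock, Brugiapaglia, Dexter, and Moraga [ABDM22], who develop compressed sensing for vectors with entries in a Banach space. Their bounds for general spaces are polynomially weaker than their bounds for Hilbert spaces. For Gaussian dictionaries, (1.1) identifies which spaces incur a loss and how large it is. We do not treat their dictionaries of sampled polynomials.

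A separate line of research concerns one fixed or random coefficient matrix [ER10, NW11, DD25, CGM26]. Bosch [Bos26] proves an asymptotic Gordon inequality for matrix variables with a fixed number of columns, and shows that its exact finite-dimensional version is false. Lemma 4.2 gives up the sharp constant. In exchange, it is nonasymptotic and allows the number of columns to be proportional to $d$.

For $K=1$, Theorem 5.1 is the theorem of Kashin [Kas77] and Garnaev–Gluskin [GG84]. For one column, Lemma 4.2 is the low $M^*$ estimate [PT86, Gor88]. Cotype is known to govern the Euclidean sections of a single normed space [FLM77, BM87]. Here it governs a different object, the tensor product of $E$ with a random subspace.

Several of our techniques are borrowed. Proposition 3.2(2) uses Pisier's multiplier argument [Pis89], with an absorption step in the spirit of [BM87]. Proposition 3.2(4) follows the truncation method of Haagerup and Musat [HM07], with the pairing bound of Buchholz [Buc01]. The fixed point in Lemma 4.3 is modeled on the state evolution equations of message passing, and Lemma 4.4 uses the associated conditioning technique [Bol14, BM11]. The examples in Sections 6.3 and 6.4 adapt ideas of Gordon and Lewis [GL74] and Gluskin [Glu81].
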